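# Sparse Total Least Squares: A Short Proof of the Common Support Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dumitrescu proved that the sparse least squares (LS) and total least squares (TLS) solutions with $s$ nonzero elements share their support when the relative LS residual is below an explicit threshold. The theorem assumes that any $2s$ columns of the matrix are linearly independent and that each nonzero element of the LS solution is, in magnitude, at least a given fraction of its norm. We give a short, self-contained proof with the same threshold. It rests on a lower bound, obtained from the Cauchy–Schwarz inequality, for the sum of the squared residuals of two different supports. LS optimality, TLS optimality and uniqueness of the optimal support then follow at once.

*Keywords:* Total least squares, sparse solutions, principal angles, restricted isometry

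*AMS classification:* 15A06

## 1. Introduction

Let $Ax=b$ be a linear system with $A\in\mathbb R^{m\times n}$ and $0\ne b\in\mathbb R^m$, to be solved approximately using only $s$ columns, $1\le s<n$. The least squares (LS) model corrects only $b$, while the total least squares (TLS) model corrects both $A$ and $b$. An algorithm for sparse TLS was proposed in [2]. Dumitrescu [1, Th. 4] found a condition on the data under which the two models select the same columns. His argument measures the angles between a component of $b$ and two column subspaces, and then invokes a comparison of the LS and TLS errors from [3, Th. 6.10]. Finer comparisons of these errors can be found in [4]. We know of no other proof of the theorem.

We call *support* a set $J$ of $s$ column indices and write $A_J$ for the corresponding submatrix. The LS error on $J$ is

$$d_J=\min_y\|A_Jy-b\|. \tag{1}$$

The TLS error is the smallest singular value of $[A_J\ b]$,

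$$\sigma_J=\min_{\|y\|^2+t^2=1}\|A_Jy-tb\|. \tag{2}$$

As in [1], the sparse LS problem is to minimize $d_J$ over all supports, and the sparse TLS problem is to minimize $\sigma_J$.

Our contribution, in Section 2, is a simpler proof of Dumitrescu's theorem. For two different supports $I$ and $J$ we show that $d_I^2+d_J^2$ cannot be small. A small $d_I$ therefore forces a large $d_J$, and with it a large $\sigma_J$. The geometric inequality behind this bound is known from the study of projection methods [5, 6]. We prove it, and the required comparison of $d_J$ with $\sigma_J$, in a few lines each, so no cited result is used in the proof. Section 2.4 details what is taken from earlier work.

## 2. Why does a small residual force a common support?

### 2.1. Assumptions and definitions

The setting is that of [1]. For a support $J$, let $\mathcal S_J=\operatorname{Im}A_J$ and let $b_J$ be the orthogonal projection of $b$ on $\mathcal S_J$, so that $d_J=\|b-b_J\|$. The *LS solution on $J$* is the vector $x\in\mathbb R^n$ that vanishes outside $J$ and satisfies $Ax=b_J$.

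Every set of at most $2s$ columns of $A$ is assumed linearly independent. Hence $\mathcal S_I\cap\mathcal S_J$ is spanned by the columns with indices in $I\cap J$. We abbreviate the restricted isometry bounds as $\ell=1-\delta_s^{\min}>0$ and $L=1+\delta_s^{\max}$, so that

$$\ell\|z\|^2\le\|Az\|^2\le L\|z\|^2 \tag{3}$$

for all $z$ with at most $s$ nonzero elements. We also put

$$\kappa=1+\|b\|^2/\ell>1 .$$

Let $\theta_s\in(0,\pi/2]$ be the smallest nonzero principal angle between $\mathcal S_I$ and $\mathcal S_J$, minimized over all pairs of supports $I\ne J$, and let $c=\cos\theta_s<1$. By the definition of this angle,

$$|u^Tv|\le c\,\|u\|\,\|v\| \tag{4}$$

whenever $u\in\mathcal S_I$ and $v\in\mathcal S_J$ are both orthogonal to $\mathcal S_I\cap\mathcal S_J$.

### 2.2. Technical results

We first compare the two errors on a single support.

**Lemma 1.** *Every support $J$ satisfies $\sigma_J^2\le d_J^2\le\kappa\sigma_J^2$.*

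*Proof:* If $y$ attains (1), then $(y,1)$ has norm at least 1. Normalizing it and inserting it in (2) gives $\sigma_J\le d_J$.

Now let $(y,t)$ attain (2). The line through $b$ makes an angle of sine at least $d_J/\|b\|$ with every line through the origin in $\mathcal S_J$. So a point $p$ on either line is at distance at least $\|p\|\,d_J/\|b\|$ from the other line. Since $\sigma_J$ is the distance between $tb$ and $A_Jy$, taking these two points in turn as $p$ gives

$$d_J|t|\le\sigma_J,\qquad d_J\|A_Jy\|\le\|b\|\,\sigma_J .$$

As $\|A_Jy\|^2\ge\ell\|y\|^2$, we obtain $d_J^2=d_J^2\,(t^2+\|y\|^2)\le(1+\|b\|^2/\ell)\,\sigma_J^2$. ■

Next we show that two supports cannot both fit $b$ well.

**Lemma 2.** *Let $I\ne J$ be supports, let $x$ be the LS solution on $I$ and let $i\in I\setminus J$. Then*

$$d_I^2+d_J^2\ge(1-c)\,\ell\,x_i^2. \tag{5}$$

*Proof:* Let $q$ be the projection of $b$ on $\mathcal S_I\cap\mathcal S_J$ and let $w=b-q$. The projections of $w$ on $\mathcal S_I$ and $\mathcal S_J$ are $u=b_I-q$ and $v=b_J-q$. Like $w$, they are orthogonal to $\mathcal S_I\cap\mathcal S_J$. With $N=\|u\|^2+\|v\|^2$, inequality (4) gives $2u^Tv\le cN$, and so

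$$N=w^T(u+v)\le\|w\|\,\|u+v\|\le\|w\|\sqrt{(1+c)N}.$$

Thus $N\le(1+c)\|w\|^2$ and, by Pythagoras' theorem,

$$d_I^2+d_J^2=2\|w\|^2-N\ge(1-c)\|w\|^2. \tag{6}$$

The vector $q$ is a combination of the columns in $I\cap J$. Therefore $u=Ax-q$ is a combination of the columns in $I$ in which column $i$ still has coefficient $x_i$. By (3), $\|w\|^2\ge\|u\|^2\ge\ell x_i^2$. ■

### 2.3. Main result

For $\beta>0$ and $\tau_s=\tan(\theta_s/2)$, the constant defined in [1, eq. (15)] is

$$\gamma_s=\frac{\beta^2\tau_s^2\,(1-\delta_s^{\min})}{(1+\tau_s^2)(1+\delta_s^{\max})\left(1+\frac{\|b\|^2}{1-\delta_s^{\min}}\right)}=\frac{\beta^2(1-c)\,\ell}{2L\kappa}, \tag{7}$$

where we used $\tau_s^2/(1+\tau_s^2)=\sin^2(\theta_s/2)=(1-c)/2$.

**Theorem 3** (Dumitrescu [1, Th. 4]). *Under the assumptions of Section 2.1, let $I$ be a support whose LS solution $x$ satisfies $|x_i|\ge\beta\|x\|$ for all $i\in I$. If*

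$$\frac{d_I}{\|b\|}\le\sqrt{\frac{\gamma_s}{1+\gamma_s}}, \tag{8}$$

*then every support $J\ne I$ satisfies*

$$\sigma_I\le d_I<\sigma_J\le d_J. \tag{9}$$

*In particular, $I$ is the unique optimal support of both the sparse LS and the sparse TLS problem.*

*Proof:* Since $\|b\|^2=\|Ax\|^2+d_I^2$, condition (8) says that $d_I^2\le\gamma_s\|Ax\|^2$. In particular $x\ne0$, because $b\neq 0$. Choose $i\in I\setminus J$ and put $g=(1-c)\,\ell\,x_i^2/2>0$. From (7) and $\|Ax\|^2\le L\|x\|^2\le Lx_i^2/\beta^2$ we get $\kappa d_I^2\le g$, and hence $d_I^2<g$. Lemmas 1 and 2 now give

$$\kappa\sigma_J^2\ \ge\ d_J^2\ \ge\ 2g-d_I^2\ >\ g\ \ge\ \kappa d_I^2 .$$

This is the middle inequality of (9). The outer ones are in Lemma 1. ■

### 2.4. Comments

*Relation to earlier work.* From [1] we keep the plan of controlling TLS errors by LS errors. We also keep the device of subtracting the projection on $\mathcal S_I\cap\mathcal S_J$ and bounding what remains through one coefficient $x_i$. Inequality (6) is the upper bound in the known formula

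$$\left\|\tfrac12(P_U+P_V)-P_{U\cap V}\right\|=\tfrac12(1+\cos\theta),$$

where $P$ denotes an orthogonal projector and $\theta$ is the Friedrichs angle between the subspaces $U\neq V$; see [5, Props. 3.6 and 3.7] and [6, Th. 8]. The Cauchy–Schwarz argument for it is essentially the one used there. A relative of (6) with unsquared distances is [7, Prop. 2.2]. The statement of Lemma 1 is the consequence of [3, Th. 6.10] that is used in [1].

*What is simplified.* The original proof first certifies LS optimality [1, Lemma 3]. For this it applies a triangle inequality to the angles between $w$ and the two subspaces and compares each angle with $\theta_s/2$. It then converts the resulting tangent bound into a lower bound on the competing residual, and passes to TLS through the quoted theorem from [3]. Here the single inequality (5), which needs no hypothesis on the residual, replaces the angle comparison, the separate LS stage and the conversion. The block matrix computation of [1, Lemma 2] is not needed, and the quoted theorem is replaced by two point-to-line distances.

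*Existence and uniqueness.* In [1] the two sparse solutions are assumed to exist and to be unique. Under the hypotheses of Theorem 3 this is automatic. For LS it is immediate from (9). For TLS, note that $\beta\le1$ and $\ell\le L$ give

$$\sigma_I^2\le\gamma_s\|b\|^2\le\|b\|^2/(2\kappa)<\ell .$$

So every minimizer $(y,t)$ of (2) on $I$ has $t\ne0$. The corresponding singular subspace is then one-dimensional and determines the TLS solution $y/t$. No element of $y$ is zero, since otherwise exchanging its index for one outside $I$ would give a support $J\ne I$ with $\sigma_J\le\sigma_I$.

*A weaker sufficient condition.* The two lemmas yield (9) as soon as

$$(1+\kappa)\,d_I^2<(1-c)\,\ell\,\min_{i\in I}x_i^2, \tag{10}$$

because (5) then gives $d_J^2>\kappa d_I^2$. Condition (10) follows from the hypotheses of Theorem 3 and does not involve the upper restricted isometry constant.

## 3. Conclusions

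We have proved Dumitrescu's common support theorem, with its original threshold, from two elementary inequalities. One bounds the LS error of a support by a multiple of its TLS error. The other bounds from below the sum of the squared LS errors of two supports. Under the hypotheses of the theorem, they show that the TLS error of every competing support exceeds even the LS error of the optimal one.
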